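\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainresult}{Main Generalization Result}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\Egen}{\mathcal{E}_{\rm gen}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\avg}{\operatorname{avg}}

\title{Cumulative-Loss Generalization Bounds for Deep Neural Networks\\
Trained by SGD: The Sharp Learning Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
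\maketitle

\begin{abstract}
Wang and Ma bounded the generalization error of ReLU networks with $L$ hidden
layers by the cumulative training loss, assuming bounded outputs and learning
rates of order $t^{-\alpha}$ with $\alpha>\frac{L+1}{L+2}$. We remove the
boundedness assumption and find the exact threshold for $\alpha$. For $L\ge2$
our bounds hold when $\alpha\ge\frac{L}{L+1}$. For every smaller $\alpha$ they
fail with constant probability, already for gradient descent from Gaussian
initialization. The bounds hold simultaneously for all stopping times and all
mini-batch sequences, so the factor $\delta^{-(L+1)/2}$ previously paid for
confidence $1-\delta$ becomes logarithmic. They improve from $n^{-1/2}$ to
nearly $n^{-1}$ as the training loss decreases, and a lower bound for trained
networks matches them up to logarithms at each fixed depth. They do not depend
on the input dimension, even for convolutional networks, and they extend to the
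binary cross-entropy loss.
\end{abstract}

\section{Introduction}

A network that is large enough to fit arbitrary labels can still predict well
after training by stochastic gradient descent (SGD). An explanation has to use
some property of the training process. For ReLU networks this is difficult
because the loss is not smooth in the parameters, which rules out the usual
stability and descent arguments.

Wang and Ma~\cite{WM} used homogeneity in place of smoothness. They controlled
the parameter norm by a functional of the training curve, the \emph{cumulative
loss}, and inserted the result into a norm-based complexity bound. Their
theorem has three restrictions. It assumes that every trained network is
uniformly bounded, and the assumed bound enters the admissible learning rate.
The learning rate must decay faster than $t^{-(L+1)/(L+2)}$. For SGD the norm is
controlled only in expectation, so high confidence is expensive. This paper
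removes the first and third restrictions and determines how far the second can
then be relaxed.

\subsection{Main Results}

\begin{mainresult}[Informal]
Train a fully connected network (FNN) or a convolutional network (CNN) with $L$
hidden layers on $n$ samples, by GD or SGD with learning rates at most
$\eta t^{-\alpha}$. Let $V$ be the squared initialization scale plus the
largest cumulative loss reached so far. If $\alpha\ge\frac{L}{L+1}$,
$\alpha>\frac12$ and $\eta$ is a small constant, then with high probability, at
all times,
\[
\text{generalization error}\le\widetilde{\mathcal O}_L\Bigg(
\sqrt{\frac{\text{training loss}\cdot V^{L+1}}{n}}+\frac{V^{L+1}}{n}\Bigg).
\]
Both terms are necessary. For every $\alpha\in[0,\frac{L}{L+1})$ the statement
is false, however small $\eta$ is.
\end{mainresult}

\noindent\textbf{Range of applicability.}
The upper bounds need only bounded inputs and labels. The control of the
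trajectory is deterministic, so it covers sampling with replacement, random
reshuffling and adaptively chosen batches. A variant allows a constant learning
rate for as long as a condition on the observed losses holds. The loss may be
quadratic or binary cross-entropy; the latter was left open in~\cite{WM}.

\medskip\noindent\textbf{Comparison with earlier cumulative-loss bounds.}
Table~\ref{tab} lists the differences, and Section~\ref{sec:compare} gives the
details.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & Wang and Ma~\cite{WM} & This paper\\
\midrule
Bounded outputs & assumed & not needed\\
Decay exponent ($L\ge2$) & $\alpha>\frac{L+1}{L+2}$ & $\alpha\ge\frac{L}{L+1}$, optimal\\
Dependence on $\delta$ for SGD & $\delta^{-(L+1)/2}$ & logarithmic\\
Rate at zero training loss & $n^{-1/2}$ & $n^{-1}\log^3n$\\
Complexity constant for CNNs & $\sqrt{(L+\log d)d}$ & $\sqrt L$\\
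Lower bound for trained networks & none & matches up to logarithms (fixed $L$)\\
\bottomrule
\end{tabular}
\caption{Cumulative-loss bounds for deep FNNs and CNNs.}
\label{tab}
\end{table}

\section{Related Work}

\textbf{Trajectory-dependent bounds.}
The closest work is~\cite{WM}. The cumulative loss, and the plan of combining
norm dynamics with Rademacher complexity, come from that paper. The underlying
identity for layer norms also appears in~\cite{DHL}, and Lyu and Li~\cite{LL}
use it for exponential-type losses. Liu et al.~\cite{Liu} bound the
generalization error of gradient flow through the length of its path.

\medskip\noindent\textbf{Norm-based complexity and fast rates.}
Golowich, Rakhlin and Shamir~\cite{GRS} proved the width-free estimate for FNNs
used in~\cite{WM}, and Sellke~\cite{Sellke} refined its dependence on depth.
Our estimate for CNNs is a moment version of the peeling argument
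of~\cite{GRS}; see~\cite{VSS,Galanti} for related convolutional bounds. The
step from Rademacher complexity to a fast rate is a theorem of Srebro,
Sridharan and Tewari~\cite{SST}, which we use as it stands. It has been applied
to networks before, for example in~\cite{WuSu}. Our main contribution is the
analysis of the trajectory, in both the upper and the lower bounds.

\medskip\noindent\textbf{Stability and kernel methods.}
For smooth nonconvex losses, uniform stability allows learning rates of order
$1/t$~\cite{HRS}. Ma et al.~\cite{Ma26} obtain slower decay for homogeneous
networks. They bound the expected gap of the normalized network, and assume a
Lipschitz, approximately smooth loss and a training loss bounded away from
zero. Zhou et al.~\cite{Zhou26} obtain rates for deep ReLU networks comparable
to those of kernel methods. These results concern different settings from ours.

\medskip\noindent\textbf{Instability of gradient descent.}
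Our counterexample is inspired by progressive sharpening~\cite{Cohen} and the
catapult mechanism~\cite{Lew}. It makes the norm grow almost as fast as
possible, and keeps an unstable direction switched off until the learning rate
is far too large for it.

\section{Preliminaries}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and
$[n]=\{1,\dots,n\}$. Unless stated otherwise, $\lesssim$ hides an absolute
constant, and $\asymp$ means that $\lesssim$ holds in both directions.

\subsection{Problem Setup}
The sample consists of $n\ge2$ independent draws $(\bx_i,y_i)$ from a
distribution $\mu$ on $\mathbb R^d\times\mathbb R$ with $\|\bx\|\le1$ and
$|y|\le C_y\le1$. Except in Appendix~\ref{app:ce}, the loss is
$\ell(f,y)=\frac12(f-y)^2$. We write $\ell'$ for its derivative in $f$. The
population and empirical risks are $\cL_\mu$ and $\cL_n$, and
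$\Egen=\cL_\mu-\cL_n$.

\subsection{Models}
We use the networks analyzed in~\cite{WM}. Let $\sigma(t)=\max\{t,0\}$,
$\bz^{(0)}=\bx$, $L\ge1$ and
\[
f(\bx;\Theta)=m^{-p}\langle\Theta^{(L+1)},\bz^{(L)}\rangle,
\]
where $m$ is the width of the last hidden layer and $p\ge0$. The first
$L_C\ge0$ hidden layers are convolutional and the others are fully connected.

A fully connected layer is $\bz^{(l)}=\sigma(\Theta^{(l)}\bz^{(l-1)})$. A
convolutional layer has a filter $\Theta^{(l)}\in\mathbb R^{s_l}$ and is
followed by average pooling:
\[
z^{(l)}_k=\frac1{s_l}\sum_{j\in W_k}
\sigma\big(\langle\Theta^{(l)},\bz^{(l-1)}_{I_j}\rangle\big).
\]
The pooling windows $W_k$ are disjoint and have size $s_l$. The patches $I_j$
have size $s_l$, and each coordinate lies in at most $s_l$ of them. Gradients
are computed by backpropagation with $\sigma'(0)=0$. We put
\[
u(\Theta)=\frac1{L+1}\sum_{l=1}^{L+1}\|\Theta^{(l)}\|^2 .
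\]

\subsection{Optimization Algorithms}
\textbf{Initialization.}
The upper bounds allow any $\Theta(0)$ with $u(\Theta(0))\le\kappa_0^2$, where
$\kappa_0>0$. By \emph{Gaussian initialization} we mean that of~\cite{WM}: the
layers are independent and
$\Theta^{(l)}(0)\sim\mathcal N(\mathbf 0,\kappa^2\mathbf I/d_l)$, where $d_l$
counts the parameters of layer $l$. By Gaussian concentration, it satisfies our
condition with probability at least $1-\delta$ for
\[
\kappa_0=\kappa\Big(1+\sqrt{\tfrac{2\log(1/\delta)}{(L+1)\min_ld_l}}\Big).
\]

\noindent\textbf{Update rules.}
Let $B_0,B_1,\dots$ be arbitrary nonempty tuples of indices from $[n]$, and let
$\avg_t$ be the average over $i\in B_t$. With $f_i=f(\bx_i;\Theta(t))$,
\begin{equation}\label{sgd}
\Theta(t+1)=\Theta(t)-\eta_t\mathbf g_t,\qquad
\mathbf g_t=\avg_t\big[\ell'(f_i,y_i)\nabla_\Theta f(\bx_i;\Theta(t))\big].
\end{equation}
GD is the case $B_t=[n]$. Gradient flow (GF) is any absolutely continuous
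solution of $\dot\Theta=-\nabla\cL_n(\Theta)$.

\medskip\noindent\textbf{Cumulative loss.}
Let $\cL_t=\avg_t\ell(f_i,y_i)$ be the loss on the current batch, and let
$\bar y_t=(\avg_ty_i^2)^{1/2}$. Define
\[
\psi_t=\sqrt{2\cL_t}\,\big(\bar y_t-\sqrt{2\cL_t}\big),\qquad
\CL(T)=\sum_{t<T}2\eta_t\psi_t,\qquad
\CL^*(T)=\max_{0\le t\le T}\CL(t)\ge0 .
\]
For GF we use the full sample and $\CL(T)=\int_0^T2\psi_t\,dt$. The functional
of~\cite{WM}, which we denote by $\CL_{\rm WM}$, has $C_y$ in place of
$\bar y_t$ and $\cL_n(\Theta(t))$ in place of $\cL_t$.

\section{Generalization Bounds}\label{sec:bounds}

Fix $\delta\in(0,1)$ and $C_f\in(0,\infty]$. The upper bounds concern those
parameters for which $|f(\cdot;\Theta)|\le C_f$ on the support of $\mu$. The
choice $C_f=\infty$ imposes no condition. Finite values are included so that an
output bound can be used when one is known.

\begin{definition}\label{def:level}
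For $V\ge0$ put
\[
\Pi=m^{-p}V^{\frac{L+1}2},\quad R=1+\sqrt{L+1}\,\Pi,\quad
M=1+\min\{\Pi,C_f\},\quad \iota=\log\frac{2\log(eR)}{\delta}.
\]
We say that $\Theta$ \emph{generalizes at level $V$} if both of the following
hold:
\begin{align}
\Egen(\Theta)&\lesssim\frac{MR+M^2\sqrt\iota}{\sqrt n},\label{slow}\\
\Egen(\Theta)&\lesssim\sqrt{\cL_n(\Theta)\,\Gamma}+\Gamma,
\qquad \Gamma=\frac{R^2\log^3n+M^2\iota}{n}.\label{fast}
\end{align}
\end{definition}

\begin{theorem}[GF]\label{thm:gf}
With probability at least $1-\delta$ over the sample, for every GF trajectory
and every $T\ge0$, the parameter $\Theta(T)$ generalizes at level
$\kappa_0^2+\CL(T)$.
\end{theorem}

For the discrete algorithms, let $T_0\ge1$ be an integer and let
$\varepsilon\in(0,1]$. Given $\alpha<1$ and $\omega>0$, consider the condition
\begin{equation}\label{rate}
0\le\eta_t\le\frac{\eta}{\lceil (t+1)/T_0\rceil^{\alpha}},\qquad
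\eta\le\min\Big\{\frac{(1-\alpha)\kappa_0^2}{LT_0},\
\frac{\varepsilon\,\omega\,m^{2p}}{24\,\kappa_0^{2L}}\Big\}.
\end{equation}
Only an upper bound on $\eta_t$ is imposed, so schedules of order $1/t$ are
included.

\begin{theorem}[GD and SGD]\label{thm:sgd}
With probability at least $1-\delta$ over the sample, for every trajectory of
\eqref{sgd} and every $T\ge0$, the parameter $\Theta(T)$ generalizes at level
$V(T)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha\ge\frac{L}{L+1}$, condition \eqref{rate} holds with
$\omega=2\alpha-1>0$, and
\[
V(T)=(1+\varepsilon)\kappa_0^2+\CL(T)+\varepsilon\,\CL^*(T).
\]
\item[(b)] $\alpha>\frac{L+1}{L+2}$, condition \eqref{rate} holds with
$\omega=(L+2)\alpha-(L+1)$, and
\[
V(T)=(1+\varepsilon)\kappa_0^2+\CL(T).
\]
\item[(c)] The learning rates $\eta_t\ge0$ satisfy
$\eta_tV(t)^L\le\frac\varepsilon2m^{2p}$ for all $t<T$, where
\[
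V(t)=\kappa_0^2+\CL(t)+\varepsilon\sum_{s<t}\eta_s\cL_s .
\]
\end{enumerate}
\end{theorem}

Case (a) is the main statement. The next theorem shows that its range of
$\alpha$ cannot be enlarged.

\begin{theorem}[Slower decay fails]\label{thm:fail}
Fix $L,T_0\ge1$, $\kappa>0$ and $\alpha\in[0,\frac L{L+1})$. There are
$\eta_*,c,n_0>0$ with the following property. For every $\eta\in(0,\eta_*]$ and
every sufficiently large $V$, there are a dimension $d$ and a distribution
$\mu$ such that, for all $n\ge n_0$, GD on the width-one FNN with Gaussian
initialization and $\eta_t=\eta/\lceil(t+1)/T_0\rceil^\alpha$ has, with
probability at least $c$, a time $T$ at which
\[
u(\Theta(0))+\CL^*(T)\le V
\quad\text{and}\quad
\Egen(\Theta(T))\ge
\frac{\max\{V^{L+1+c},\ \frac12\cL_n(\Theta(T))\}}{\sqrt n}.
\]
\end{theorem}

Take $\delta<c$, $C_f=\infty$ and $n=\lceil V^{2L+2+c}\rceil$. At any level
$\mathcal O(V)$, the right side of \eqref{slow} tends to zero as $V\to\infty$,
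while the true error tends to infinity. Inequality \eqref{fast} fails as well.
Indeed, if $Z$ denotes the maximum in the theorem, the right side of
\eqref{fast} is at most $(Z/\sqrt n)V^{-c/2}$ times a power of $\log V$.
Hence, for $L\ge2$, the bounds without an output assumption hold exactly when
$\alpha\ge\frac L{L+1}$.

The dependence on the cumulative loss and on $n$ is also sharp.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L\ge1$, $\kappa>0$ and $D\ge\max\{1,\kappa^2\}$, and let $k,n$ be integers
with $4^{L+3}D^{L+1}\le k\le n$. Fix learning rates $0<\eta_t\le\kappa^2$ with
$\sum_t\eta_t=\infty$. There are $d$ and $\mu$ such that GD on the width-one FNN
with Gaussian initialization has, with probability at least $7^{-L}/4$, a time
$T$ at which
\[
u(\Theta(0))\le4\kappa^2,\quad \CL^*(T)\le3D,\quad
\cL_n(\Theta(T))\le\frac k{2n},\quad
\Egen(\Theta(T))\ge\frac14\sqrt{\frac kn\cdot\frac{D^{L+1}}n}.
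\]
\end{theorem}

For fixed $L$ and $\delta$, this matches \eqref{fast} up to logarithms over the
whole range of $k$. The smallest $k$ gives an error of order $D^{L+1}/n$. For
$k=n$ the construction has $\CL=\CL_{\rm WM}$, so the exponent $\frac{L+1}2$
in~\cite{WM} cannot be lowered either.

\section{Proof Sketch}

\subsection{Outline}
We first show that, with high probability, every parameter generalizes at any
level above its mean squared layer norm. This is the only probabilistic step in
the upper bounds. We then prove $u(\Theta(T))\le V(T)$ along every trajectory.
Complete proofs are in the appendices.

\subsection{Properties of Deep Neural Networks}\label{sec:prop}
The following facts are essentially those of~\cite[Section~5.2]{WM}.

\begin{proposition}\label{prop:net}
For $\|\bx\|\le1$, write $f=f(\bx;\Theta)$ and $u=u(\Theta)$. Then
\begin{gather*}
\langle\Theta,\nabla_\Theta f\rangle=(L+1)f,\qquad
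\|\nabla_\Theta f\|^2\le(L+1)m^{-2p}u^L,\\
|f|\le m^{-p}\prod_{l}\|\Theta^{(l)}\|\le m^{-p}u^{\frac{L+1}2}.
\end{gather*}
\end{proposition}

\subsection{Norm-based Rademacher Complexity Estimate}\label{sec:rad}
With independent uniform signs $\epsilon_i$, define
\[
\Rad_n(\cF)=\sup_{\|\bx_1\|,\dots,\|\bx_n\|\le1}\frac1n\,
\E\sup_{f\in\cF}\Big|\sum_{i=1}^n\epsilon_if(\bx_i)\Big| .
\]
Let $\cF_\Pi$ consist of the networks of the given architecture with
$m^{-p}\prod_l\|\Theta^{(l)}\|\le\Pi$.

\begin{lemma}\label{lem:rad}
For both FNNs and CNNs, $\Rad_n(\cF_\Pi)\le2\Pi\sqrt{(L+1)/n}$.
\end{lemma}

The level $V(T)$ depends on the sample, so we need a statement that is uniform
in the level.

\begin{proposition}\label{prop:unif}
With probability at least $1-\delta$, every $\Theta$ generalizes at every level
$V\ge u(\Theta)$.
\end{proposition}

\subsection{Continuous Time Analysis}
Put $u_t=u(\Theta(t))$ and $h_t=-\avg_t[\ell'(f_i,y_i)f_i]$. By the
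Cauchy--Schwarz inequality,
\begin{equation}\label{hpsi}
h_t=\avg_t[(y_i-f_i)y_i]-2\cL_t\le\psi_t .
\end{equation}
Along GF, Proposition~\ref{prop:net} gives $\dot u_t=2h_t$ almost everywhere,
so $u_T\le\kappa_0^2+\CL(T)$. This is the computation of~\cite{WM}. With
Proposition~\ref{prop:unif} it proves Theorem~\ref{thm:gf}.

\subsection{Fine-grained Discrete Time Analysis}
In discrete time, Proposition~\ref{prop:net} and the Cauchy--Schwarz inequality
give
\begin{equation}\label{rec}
u_{t+1}=u_t+2\eta_th_t+q_t,\qquad
q_t:=\frac{\eta_t^2\|\mathbf g_t\|^2}{L+1}
\le\eta_t^2m^{-2p}u_t^L\,\avg_t\big[\ell'(f_i,y_i)^2\big].
\end{equation}
The last average is where~\cite{WM} needs bounded outputs. We use the identity
$(f-y)^2+2(y-f)f=y^2-f^2$ instead. It implies
\begin{equation}\label{key}
\avg_t\big[\ell'(f_i,y_i)^2\big]\le1-2h_t .
\end{equation}
Large residuals therefore force $h_t$ to be very negative, which reduces the
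norm. The norm cannot fall below zero, so their total effect is limited.
Summation by parts makes this quantitative. To reach the critical exponent, we
split the resulting sum at the time when the worst-case growth $t^{1-\alpha}$
meets the largest norm actually attained.

\begin{proposition}\label{prop:norm}
In each case of Theorem~\ref{thm:sgd}, $u_T\le V(T)$ for every sample and every
sequence of batches.
\end{proposition}

Theorem~\ref{thm:sgd} follows from Propositions~\ref{prop:unif}
and~\ref{prop:norm}.

\subsection{Lower Bounds}
For Theorem~\ref{thm:fail} we use inputs on a geometric sequence of small
scales. Fitting them in turn makes $u_t$ grow almost as fast as
$\sum_{s<t}\eta_s\asymp t^{1-\alpha}$, after a plateau whose length we choose.
At that speed $\eta_tu_t^L$ behaves like $t^{L-(L+1)\alpha}$, which diverges
exactly when $\alpha<\frac L{L+1}$. A previously inactive input then switches
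on and starts an oscillation. In a bounded number of steps the outputs exceed
what the cumulative loss permits.

Theorem~\ref{thm:lower} uses orthogonal inputs, a standard device
(see~\cite{SST}). There the GD trajectory reduces to $L+1$ scalars.

\section{Comparison with Earlier Cumulative-Loss Bounds}\label{sec:compare}

Assume as in~\cite{WM} that all iterates satisfy $|f|\le C_f<\infty$, that
$\alpha>\frac{L+1}{L+2}$, that the schedule is deterministic, and that the
batches are drawn independently and uniformly. The SGD theorem of~\cite{WM}
states that, for fixed $T$ and with probability at least
$\frac\rho{1+\rho}-\delta$,
\begin{equation}\label{wm}
\Egen(\Theta(T))\lesssim_{C_f}
\frac{C_{L,d}}{m^p\sqrt n}
\Big((1+\rho)\big(\mathcal O(\kappa^2)+\E\,\CL_{\rm WM}(T)\big)\Big)^{\frac{L+1}2}
+\sqrt{\frac{\log(1/\delta)}n}.
\end{equation}
Here $C_{L,d}\asymp\sqrt L$ for FNNs and $C_{L,d}\asymp\sqrt{(L+\log d)d}$ for
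CNNs.

Since $\sqrt\iota\lesssim R+\sqrt{\log(2/\delta)}$, inequality \eqref{slow} and
Theorem~\ref{thm:sgd}(b) give, with probability at least $1-\delta$ and for all
$T$,
\[
\Egen(\Theta(T))\lesssim_{C_f}
\frac{\sqrt{L}}{m^p\sqrt n}
\big((1+\varepsilon)\kappa_0^2+\CL(T)\big)^{\frac{L+1}2}
+\sqrt{\frac{\log(2/\delta)}n}.
\]

It remains to compare the two cumulative losses. For GF and GD,
$\CL\le\CL_{\rm WM}$ because $\bar y_t\le C_y$. For SGD, let
$\chi(x)=C_y\sqrt{2x}-2x$. Then $\psi_t\le\chi(\cL_t)$, and concavity gives
$\E[\chi(\cL_t)\mid\text{past}]\le\chi(\cL_n(\Theta(t)))$. Hence
$\E\,\CL(T)\le\E\,\CL_{\rm WM}(T)$, and Markov's inequality for
$V(T)\ge u_T\ge0$ recovers \eqref{wm}.

One can do better. Since $|\chi(\cL_t)|\le(C_f+1)^2$, the maximal
Azuma--Hoeffding inequality shows that, with probability at least $1-\delta$,
\[
\CL(T)\le\CL_{\rm WM}(T)
+3(C_f+1)^2\Big(\log\frac1\delta\,\sum_{t\ge0}\eta_t^2\Big)^{1/2}
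\qquad\text{for all }T.
\]
The series converges. So, also for the original functional, an additive term
replaces the factor $1+\rho\ge1/\delta$.

In both papers $\eta$ is a small constant independent of $n$ and $T$. The two
constants depend differently on $L$ and $\kappa$, and we do not claim that ours
is larger. Ours does not involve $C_f$.

\section{Conclusion}
The cumulative loss controls generalization along every SGD trajectory, with no
assumption on the outputs, down to the decay exponent $\frac L{L+1}$ and no
further. At fixed depth the resulting rate is optimal up to logarithms. Three
points are not settled here. The first is the single case $L=1$,
$\alpha=\frac12$. The second is the logarithmic gap between \eqref{fast} and
Theorem~\ref{thm:lower}. The third is whether assuming bounded outputs permits
still slower decay, since the networks in Theorem~\ref{thm:fail} have large
outputs.

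\appendix

\section{Proof Details of Section~\ref{sec:prop}}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Replace each ReLU by multiplication with a fixed number in $\{0,1\}$. The
output becomes a multilinear form in $\Theta^{(1)},\dots,\Theta^{(L+1)}$. For
the activation pattern at $(\bx,\Theta)$, the value of this form is $f$ and its
gradient is the backpropagated gradient. Multilinearity gives
$\langle\Theta^{(l)},\nabla_{\Theta^{(l)}}f\rangle=f$ for each $l$.

For any pattern and any weights, each layer satisfies
$\|\bz^{(l)}\|\le\|\Theta^{(l)}\|\,\|\bz^{(l-1)}\|$. This is clear for fully
connected layers. For convolutional layers,
\[
\|\bz^{(l)}\|^2\le\frac1{s_l}\sum_j\|\Theta^{(l)}\|^2\|\bz^{(l-1)}_{I_j}\|^2
\le\|\Theta^{(l)}\|^2\|\bz^{(l-1)}\|^2 .
\]
So the form has norm at most $m^{-p}$. It follows that
$|f|\le m^{-p}\prod_l\|\Theta^{(l)}\|$ and
$\|\nabla_{\Theta^{(l)}}f\|\le m^{-p}\prod_{j\ne l}\|\Theta^{(j)}\|$. Finally,
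the AM--GM and Maclaurin inequalities give
\[
\prod_l\|\Theta^{(l)}\|^2\le u^{L+1},\qquad
\sum_l\prod_{j\ne l}\|\Theta^{(j)}\|^2\le(L+1)u^L.\qedhere
\]
\end{proof}

\section{Proof Details of Section~\ref{sec:rad}}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
By homogeneity we may take $\Pi=1$, $p=0$ and $\|\Theta^{(l)}\|\le1$ for all
$l$. Suprema below are over such $\Theta$. Let $q=L+1\ge2$, and let
$\|\cdot\|_{L^q}$ refer to the random signs.

The contraction inequality~\cite[(4.20)]{LT} states that, for bounded
$\mathcal T\subset\mathbb R^n$ and convex nondecreasing $G$,
\[
\E\,G\Big(\sup_{t\in\mathcal T}\sum_i\epsilon_i\sigma(t_i)\Big)
\le\E\,G\Big(\sup_{t\in\mathcal T}\sum_i\epsilon_it_i\Big).
\]
Take $G(x)=\max\{x,0\}^q$ and use $|x|^q=G(x)+G(-x)$. For any bounded class
$\mathcal Z$ of vector-valued maps this yields
\begin{equation}\label{peel}
\Big\|\sup_{\bz\in\mathcal Z,\,\|\bw\|\le1}
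\Big|\sum_i\epsilon_i\sigma(\langle\bw,\bz(\bx_i)\rangle)\Big|\Big\|_{L^q}
\le2^{1/q}\Big\|\sup_{\bz\in\mathcal Z}
\Big\|\sum_i\epsilon_i\bz(\bx_i)\Big\|\,\Big\|_{L^q}.
\end{equation}

Let $\mathbf S^{(l)}=\sum_i\epsilon_i\bz^{(l)}(\bx_i)$ and
$a_{l,k}=\big\|\sup|S^{(l)}_k|\big\|_{L^q}$. For any set $I$ of coordinates,
the triangle inequality in $L^{q/2}$ gives
\begin{equation}\label{mink}
\big\|\sup\|\mathbf S^{(l)}_I\|\,\big\|_{L^q}^2\le\sum_{k\in I}a_{l,k}^2 .
\end{equation}
Khintchine's inequality gives
$\sum_ka_{0,k}^2\le q\sum_i\|\bx_i\|^2\le qn$.

\emph{Convolutional layers.} By the triangle inequality, \eqref{peel} and
\eqref{mink},
\[
a_{l,k}\le\frac{2^{1/q}}{s_l}\sum_{j\in W_k}
\Big(\sum_{k'\in I_j}a_{l-1,k'}^2\Big)^{1/2}.
\]
Square, apply Jensen's inequality and sum over $k$. Each $k'$ lies in at most
$s_l$ patches, so $\sum_ka_{l,k}^2\le2^{2/q}\sum_ka_{l-1,k}^2$. By
\eqref{mink} again,
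$\big\|\sup\|\mathbf S^{(L_C)}\|\,\big\|_{L^q}\le2^{L_C/q}\sqrt{qn}$.

\emph{Fully connected layers.} We argue as in~\cite{GRS}. The squared row norms
sum to at most $1$, so homogeneity gives
\[
\|\mathbf S^{(l)}\|\le\sup_{\|\bw\|\le1}
\Big|\sum_i\epsilon_i\sigma(\langle\bw,\bz^{(l-1)}(\bx_i)\rangle)\Big|.
\]
By \eqref{peel}, each such layer costs a factor $2^{1/q}$. Therefore
\[
\E\sup\Big|\sum_i\epsilon_if(\bx_i)\Big|
\le\E\sup\|\mathbf S^{(L)}\|\le2^{L/q}\sqrt{qn}\le2\sqrt{(L+1)n}.\qedhere
\]
\end{proof}

We use two published results.

\begin{lemma}\label{lem:known}
Let a loss take values in $[0,b]$, let $\cF$ be a fixed class, and let
$\delta\in(0,\frac12)$. Each of the following holds with probability at least
$1-\delta$, for all $f\in\cF$.
\begin{enumerate}
\item[(i)] {\rm(\cite{MRT})} If the loss is $\Lambda$-Lipschitz in the
prediction, then
$\cL_\mu(f)-\cL_n(f)\le2\Lambda\Rad_n(\cF)+b\sqrt{\log(1/\delta)/(2n)}$.
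\item[(ii)] {\rm(\cite[Theorem~1]{SST})} If its derivative in the prediction is
$H$-Lipschitz, then
$\cL_\mu(f)-\cL_n(f)\lesssim\sqrt{\cL_n(f)\Gamma'}+\Gamma'$, where
$\Gamma'=H\Rad_n(\cF)^2\log^3n+b\log(1/\delta)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
For $j\ge0$ put $\Pi_j=2^j/\sqrt{L+1}$ and $M_j=1+\min\{\Pi_j,C_f\}$. Let
$\mathcal G_j$ consist of the functions in $\cF_{\Pi_j}$ that are bounded by
$C_f$ on the support of $\mu$. Then $\Rad_n(\mathcal G_j)\le2^{j+1}/\sqrt n$,
and $|f-y|\le M_j$ on the support for all $f\in\mathcal G_j$.

For such residuals the loss equals $\phi_j(|f-y|)$, where
\[
\phi_j(t)=
\begin{cases}
t^2/2,&0\le t\le M_j,\\
M_j^2-(2M_j-t)^2/2,&M_j\le t\le2M_j,\\
M_j^2,&t\ge2M_j.
\end{cases}
\]
This modified loss takes values in $[0,M_j^2]$, is $M_j$-Lipschitz, and has a
$1$-Lipschitz derivative. Apply both parts of Lemma~\ref{lem:known} to
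$\mathcal G_j$ with $\delta_j=\delta/(4(j+1)^2)$. The total failure probability
is $2\sum_j\delta_j\le\delta$.

Given $\Theta$ and $V\ge u(\Theta)$, take the least $j\ge0$ with
$\Pi_j\ge\Pi$. Proposition~\ref{prop:net} gives
$f(\cdot;\Theta)\in\mathcal G_j$. Moreover $2^j\le2R$, $M_j\le2M$ and
$\log(1/\delta_j)\lesssim\iota$. Parts (i) and (ii) now give \eqref{slow} and
\eqref{fast}.
\end{proof}

\section{Proof Details of GD and SGD}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Put $\nu=m^{-2p}$ and $Q=\sum_{t<T}q_t$. By \eqref{hpsi} and \eqref{rec},
\begin{equation}\label{uQ}
u_t\le\kappa_0^2+\CL(t)+Q\qquad(0\le t\le T).
\end{equation}
We first treat (a) and (b). In both cases $L(1-\alpha)\le\alpha$,
$\alpha>\frac12$ and $0<\omega<1$. Define
\[
k_t=\Big\lceil\frac{t+1}{T_0}\Big\rceil,\qquad
A=\Big(1+\frac1L\Big)\kappa_0^2,\qquad
\theta=\eta\nu A^L,\qquad X_t=\eta_t(1-2h_t).
\]
Since $A^L\le e\kappa_0^{2L}$, condition \eqref{rate} gives
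$\theta\le\varepsilon\omega/8$. By \eqref{rec} and \eqref{key},
\begin{equation}\label{X}
X_t\ge0,\qquad u_{t+1}=u_t+\eta_t-X_t+q_t,\qquad q_t\le\eta_t\nu u_t^LX_t .
\end{equation}

\emph{Step 1: worst-case growth.} We claim that
\begin{equation}\label{apriori}
u_t\le\kappa_0^2+\sum_{s<t}\eta_s\le Ak_t^{1-\alpha}.
\end{equation}
The second inequality follows from
$\sum_{s<t}\eta_s\le\eta T_0k_t^{1-\alpha}/(1-\alpha)$ and \eqref{rate}. The
first holds at $t=0$. If it holds at $t$, then
$\eta_t\nu u_t^L\le\theta k_t^{L(1-\alpha)-\alpha}\le1$. So \eqref{X} gives
$u_{t+1}\le u_t+\eta_t$, which completes the induction.

\emph{Step 2: summation by parts.} Let $U=\max\{A,u_0,\dots,u_T\}$, and define
$K\ge1$ by $U=AK^{1-\alpha}$. Put
\[
\theta_t=\theta\,k_t^{-\alpha}\min\{k_t,K\}^{L(1-\alpha)}.
\]
By \eqref{apriori}, $\eta_t\nu u_t^L\le\theta_t$ for $t\le T$. The sequence
$\theta_t$ is nonincreasing because $L(1-\alpha)\le\alpha$, and
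$\theta_0=\theta\le\frac12$. Hence $q_t\le X_t/2$, and \eqref{X} gives
$X_t\le2(\eta_t+u_t-u_{t+1})$. Since $u_t\ge0$, summation by parts gives
$\sum_{t<T}\theta_t(u_t-u_{t+1})\le\theta u_0$. Using
$\eta T_0\le(1-\alpha)\kappa_0^2$, we obtain
\begin{equation}\label{Q}
Q\le\sum_{t<T}\theta_tX_t\le2\theta\kappa_0^2\big(1+(1-\alpha)\Sigma\big),
\qquad
\Sigma=\sum_{k\ge1}k^{-2\alpha}\min\{k,K\}^{L(1-\alpha)} .
\end{equation}

\emph{Case (a).} The function $x^{-2\alpha}\min\{x,K\}^\alpha$ is decreasing
and dominates the summand. Therefore
\[
\Sigma\le\int_0^\infty x^{-2\alpha}\min\{x,K\}^\alpha\,dx
=\frac{\alpha K^{1-\alpha}}{(1-\alpha)(2\alpha-1)} .
\]
Since $\kappa_0^2\le\kappa_0^2K^{1-\alpha}\le U$, inequality \eqref{Q} gives
$Q\le4\theta U/\omega\le\varepsilon U/2$. By \eqref{uQ},
\[
U\le\max\{2\kappa_0^2,\ \kappa_0^2+\CL^*(T)+U/2\},
\]
so $U\le2(\kappa_0^2+\CL^*(T))$. Thus
$Q\le\varepsilon(\kappa_0^2+\CL^*(T))$, and \eqref{uQ} gives the claim.

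\emph{Case (b).} Here
$\Sigma\le\sum_kk^{-1-\omega}\le1+1/\omega\le2/\omega$. So \eqref{Q} gives
$Q\le4\theta\kappa_0^2/\omega\le\varepsilon\kappa_0^2$, and \eqref{uQ} gives
the claim.

\emph{Case (c).} We have $u_0\le V(0)$. Suppose that $u_t\le V(t)$ with $t<T$.
Since $\avg_t[\ell'^2]\le2\cL_t$, inequality \eqref{rec} gives
$q_t\le\varepsilon\eta_t\cL_t$. With \eqref{hpsi} this yields
$u_{t+1}\le V(t+1)$.
\end{proof}

\section{Proof Details of the Lower Bounds}

The width-one FNN has parameters $\bw\in\mathbb R^d$ and
$b_1,\dots,b_L\in\mathbb R$. At Gaussian initialization,
$\bw\sim\mathcal N(\mathbf0,\kappa^2\mathbf I/d)$ and
$b_l\sim\mathcal N(0,\kappa^2)$. While all $b_l$ are positive,
\[
f(\bx)=\beta\,\sigma(\langle\bw,\bx\rangle),\qquad\beta=b_1\cdots b_L .
\]
Call $\bx$ \emph{active} if $\langle\bw,\bx\rangle>0$. Writing $\Delta$ for the
change in one step, GD is
\begin{equation}\label{one}
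\Delta\bw=\frac{\eta_t\beta}n\sum_{i\text{ active}}(y_i-f_i)\bx_i,\qquad
\Delta b_l=\frac{\eta_th_t}{b_l}.
\end{equation}
Completing the square in the definition of $\psi_t$ gives
\begin{equation}\label{psi}
2\psi_t\le\tfrac12,\qquad 2\psi_t\le\bar y_t^2-2\cL_t .
\end{equation}
Suppose that every point with nonzero output has label $1$ and output in
$(0,\frac12]$. Since $f(2-f)\le3f(1-f)$ on this interval, \eqref{psi} then
gives
\begin{equation}\label{psih}
2\psi_t\le3h_t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fail}}

\textbf{Exponents.}
Let $a=\alpha/(1-\alpha)$, so that $0\le a<L$. Choose $\rho$ slightly above
$L/(2+a)$, such that $a\rho<L$ and $\rho<\frac{L+1}2$. Put
$\bar\rho=\max\{\rho,1\}$ and $\zeta=L-a\bar\rho$. Then
\[
0<\zeta\le L,\qquad\zeta<2\rho .
\]
Fix an integer $H\ge3(L+1)/(2\zeta)$. Then fix an integer $J\ge2$, large enough
in terms of $L$, $\zeta$ and $H$, and put
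\[
\epsilon=\frac1{J-1}\Big(1-\frac{2\rho}{L+1}\Big)>0,\qquad N=J+3 .
\]
Define $U$ by $V=U^{1+(L+1)\epsilon}$, and set
\[
U_j=U^{1-(J-j)\epsilon},\qquad\lambda_j=U_j^{-\frac{L+1}2}\quad(j\in[J]),
\qquad\xi=U^{\frac{L+1}2-\frac{3\zeta}4-H\zeta}.
\]
Thus $\lambda_1=U^{-\rho}$ is the largest $\lambda_j$, and $\xi\le U^{-L-1}$.

In this proof, $\lesssim$, $\asymp$ and $\mathcal O$ hide constants that may
depend on all fixed quantities, including $\eta$, but not on $U$, $n$ or $d$.
The symbol $o(1)$ refers to $U\to\infty$. Constants written $C_0$ are in
addition independent of $\eta$.

\medskip\noindent\textbf{The distribution.}
Take $d\ge\xi^{-4}$. Let $\mu$ be uniform on the following $N$ atoms:
\begin{itemize}
\item the \emph{growth atoms} $(\lambda_j\be_j,1)$, for $j\in[J]$;
\item the \emph{trigger} $\big(\xi(\be_J-\be_{J-1}+\be_{J+1}),1\big)$;
\item the two \emph{amplifiers} $(\bx_\pm,0)$, where
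$\bx_\pm=(\pm2\be_{J+1}-\be_{J+2})/3$.
\end{itemize}
Note that $\langle\bx_+,\bx_-\rangle=-\frac13$. We write $\pi$ with a subscript
for the empirical frequency of an atom.

We work on the event that the initialization satisfies
\begin{gather*}
b_l\in[\kappa,2\kappa]\ \ (l\le L),\qquad w_j>0\ \ (j\le J),\qquad
w_J<w_{J-1},\\
-\tfrac12w_{J+2}<w_{J+1}<0,\qquad
\max_{j\le J+2}|w_j|\le\kappa/\sqrt d,\qquad\|\bw\|\le2\kappa,
\end{gather*}
that all frequencies are within $2/\sqrt n$ of $1/N$, and that
$\pi_\pm\le1/N-1/\sqrt n$.

The condition on $\|\bw\|$ has probability $1-o(1)$. The other conditions on
the initialization have a positive probability independent of $d$. By the
multivariate central limit theorem, the probability of the conditions on the
sample has a positive limit. So the event has probability at least some $c>0$
for all $n\ge n_0$. Taking $n_0\ge16N^2$ puts all frequencies in
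$[\frac1{2N},\frac3{2N}]$.

Initially only the growth atoms are active. Let $\tau\ge1$ be the first time
the trigger is active, with $\tau=\infty$ allowed for now. Up to time $\tau$,
the coordinates $J+1$ and $J+2$ do not move and the amplifiers stay inactive.
Put
\begin{gather*}
\bar\bw=(w_1,\dots,w_J),\qquad v=1+\|\bar\bw\|^2,\qquad
S_t=\sum_{s<t}\eta_s,\qquad K_t=\eta_t\beta(t)^2,\\
f_j=\lambda_j\beta w_j,\qquad
F(\bar\bw,b)=\frac12\sum_{j\le J}\pi_j(1-f_j)^2 .
\end{gather*}
The schedule satisfies $\eta_t\asymp(1+S_t)^{-a}$ and $S_t\to\infty$.

\medskip\noindent\textbf{Step 1: GD is stable up to time $\tau$.}
We show by induction on $t\le\tau$ that $w_1,\dots,w_J,b_1,\dots,b_L$ stay
positive, so that the algorithm is GD on $F$, and that
\begin{equation}\label{descent}
F(s+1)\le F(s)-\tfrac12\eta_s\|\nabla F(s)\|^2\qquad(s<t).
\end{equation}
Assume this up to time $t$. Since $F(0)\le\frac12$,
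\begin{equation}\label{energy}
\sum_{s<t}\eta_s\|\nabla F(s)\|^2\le1,\qquad0<f_j\le1+\sqrt{2N}.
\end{equation}

In $\Delta(b_l^2)$ and in $\Delta\|\bar\bw\|^2$, the term linear in $\eta_s$ is
$2\eta_sh_s$. By \eqref{energy}, $b_l^2-\|\bar\bw\|^2$ has therefore changed by
at most $\eta$. For $\eta_*\le\kappa^2/4$ it follows that $b_l^2\asymp v$, with
constants depending only on $\kappa$. In particular
$w_j^{L+1}\lesssim\beta w_j=f_j/\lambda_j\lesssim U^{(L+1)/2}$. We obtain
\begin{equation}\label{size}
\beta^2\asymp v^L,\qquad v\lesssim U,\qquad
f_j\lesssim(v/U_j)^{\frac{L+1}2}.
\end{equation}

By \eqref{energy} and the Cauchy--Schwarz inequality,
$\|\bar\bw(t)-\bar\bw(0)\|^2\le S_t$. Also, while $\|\bar\bw\|\le1$, step $s$
moves $\bar\bw$ by $\mathcal O(\eta_sU^{-\rho})$. So either $v\le2$ or
$S_t\gtrsim\max\{U^\rho,v\}$. The function $v^L\max\{U^\rho,v\}^{-a}$ is
increasing in $v$. In both cases, therefore,
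\begin{equation}\label{Kup}
K_t\lesssim U^\zeta,\qquad\lambda_1^2K_t\lesssim U^{\zeta-2\rho}=o(1).
\end{equation}

Suppose now that $t<\tau$. By \eqref{one} and \eqref{Kup},
\[
w_j(t+1)=(1-\pi_j\lambda_j^2K_t)w_j+\eta_t\pi_j\lambda_j\beta>0,\qquad
\lambda_j\beta|\Delta w_j|=o(1),\qquad
\frac{|\Delta b_l|}{b_l}\le C_0\eta .
\]
Take $\eta_*$ small. On the segment from $\Theta(t)$ to $\Theta(t+1)$, each
$b_l$ and $\beta$ then stay within a factor $\frac32$ of their values at time
$t$, and
\begin{equation}\label{fstep}
0<f_j\le\tfrac32f_j(t)+o(1).
\end{equation}
The nonzero first derivatives of $f_j$ are $\lambda_j\beta$ and $f_j/b_l$. Its
nonzero second derivatives are $\lambda_j\beta/b_l$ and $f_j/(b_lb_{l'})$ for
$l\ne l'$. On the segment we thus have
\[
\eta_t\|\nabla^2F\|\le C_0(\eta+\lambda_1^2K_t)\le1,
\]
provided $\eta_*$ is small and $U$ is large. Taylor's formula gives
\eqref{descent} for $s=t$. This completes the induction.

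\medskip\noindent\textbf{Step 2: the growth is fast and the cumulative loss is
small.}
Let $t_1$ be the first time some $f_j$ exceeds $\frac12$, or $\tau$ if that is
earlier.

For $t<t_1$ we have
$\Delta w_1\gtrsim\eta_t\lambda_1\beta\gtrsim\eta_tU^{-\rho}(1+w_1)$. Since
$w_1\lesssim\sqrt U$, this gives $S_{t_1}\lesssim U^\rho\log U$. In the same
range, \eqref{psih} and $2\eta_th_t\le\Delta(b_1^2)$ give
$\CL^*(t_1)\lesssim U$.

Now let $t_1\le t<\tau$. By \eqref{fstep}, at time $t_1$ all $f_j$ lie in
$(0,1)$, and one of them exceeds $\frac12$. The quantity
\[
\sum_j\pi_jf_j(2-f_j)=\sum_j\pi_j-2F
\]
is then at least $3/(8N)$, and it never decreases. So $\max_jf_j\gtrsim1$ at
time $t$, and \eqref{size} gives $v\gtrsim U_1$.

The trigger is inactive at time $t$, so $w_J\le w_{J-1}+\mathcal O(\xi^2)$.
Hence $f_J\le(\lambda_J/\lambda_{J-1})f_{J-1}+o(1)=o(1)$. Let $j$ be the least
index with $f_j\le\frac12$. If $j>1$, then $f_{j-1}>\frac12$, and \eqref{size}
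gives $v\gtrsim U_{j-1}$. In either case $v\gtrsim U_jU^{-\epsilon}$, and
\[
\|\nabla F\|^2\ge\big(\pi_j(1-f_j)\lambda_j\beta\big)^2
\gtrsim U_j^{-L-1}(U_jU^{-\epsilon})^L\ge U^{-1-L\epsilon}.
\]
By \eqref{energy}, $S_\tau-S_{t_1}\lesssim U^{1+L\epsilon}$. So $\tau$ is
finite, and with \eqref{psi} we obtain
\begin{equation}\label{time}
S_\tau\lesssim U^{\bar\rho+L\epsilon},\qquad
\CL^*(\tau)\lesssim U^{1+L\epsilon}.
\end{equation}

The step from $\tau-1$ to $\tau$ activates the trigger, so in that step
$\Delta w_J>\Delta w_{J-1}$. By \eqref{one}, this forces
$1-f_{J-1}<3\lambda_J/\lambda_{J-1}=o(1)$ at time $\tau-1$. By \eqref{size},
$v\gtrsim U_{J-1}=U^{1-\epsilon}$ at time $\tau-1$. The same holds at time
$\tau$, because $v\asymp b_1^2$. Write $K=K_\tau$. From \eqref{size},
\eqref{Kup}, \eqref{time} and $a<L$,
\begin{equation}\label{Ktwo}
U^{1-\epsilon}\lesssim v(\tau)\lesssim U,\qquad
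U^{\zeta-(L^2+L)\epsilon}\lesssim K\lesssim U^\zeta .
\end{equation}
Since $J$ is large, $K\to\infty$.

\medskip\noindent\textbf{Step 3: amplification.}
Let $\bar\beta=\beta(\tau)$ and $\tilde\bw=(w_{J+1},w_{J+2})$. By \eqref{Ktwo}
and the choice of $\xi$,
\begin{equation}\label{small}
\xi K^{H+1}\lesssim U^{\frac{L+1}2+\frac\zeta4},\qquad
\frac{\eta_\tau(\xi K^H)^2}{v(\tau)}
\asymp\frac{K(\xi K^H)^2}{v(\tau)^{L+1}}
\lesssim U^{-\frac\zeta2+(L+1)\epsilon}=o(1).
\end{equation}
We claim that the following hold at time $\tau+i$, for $1\le i\le H+1$.
\begin{enumerate}
\item[(A)] $b_l=(1+o(1))b_l(\tau)$ for all $l$, $\|\bar\bw\|\lesssim\sqrt U$,
and the growth atoms have outputs $\mathcal O(1)$.
\item[(B)] $w_{J+2}>0$, $\bar\beta\|\tilde\bw\|\lesssim\xi K^i$, and exactly
one amplifier is active, with output $\asymp\xi K^i$.
\end{enumerate}
Since $H$ is fixed, $\eta_{\tau+i}\asymp\eta_\tau$, and the constants may
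depend on $i$. At time $\tau$, (A) holds, no amplifier is active, and
$\bar\beta\|\tilde\bw\|\lesssim U^{L/2}\xi^2=o(\xi)$.

At time $\tau$, and at any of the later times at which (A) and (B) hold, the
output of the trigger is
\[
\mathcal O\big(\xi\bar\beta(\|\bar\bw\|+\|\tilde\bw\|)\big)
=\mathcal O\big(\xi U^{\frac{L+1}2+\frac\zeta4}\big)=o(1).
\]
Consider the step from $\tau+i$ to $\tau+i+1$, where $0\le i\le H$.

\emph{Property (A).} By \eqref{one} and \eqref{small},
\[
\frac{|\Delta b_l|}{b_l}
\lesssim\frac{\eta_\tau\big(1+(\xi K^i)^2\big)}{v(\tau)}=o(1).
\]
For $j\le J$ we have $|\Delta w_j|\lesssim\eta_\tau\bar\beta(\lambda_j+\xi)$.
Since $\xi\le\lambda_1$, \eqref{Kup} gives $|\Delta w_j|=o(1)$ and
$\lambda_j\bar\beta|\Delta w_j|=o(1)$. So (A) persists.

\emph{Property (B).} The coordinate $w_{J+2}$ can only increase. Since
$\langle\bw,\bx_++\bx_-\rangle=-\frac23w_{J+2}<0$, at most one amplifier is
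active.

If $i=0$, the trigger is active and has residual $1-o(1)$. It increases
$\bar\beta w_{J+1}$ by an amount $\asymp\xi K$. This dominates the old value of
$\bar\beta\tilde\bw$, so $\bx_+$ becomes active with output $\asymp\xi K$.

If $i\ge1$, suppose that $\bx_+$ is active; the other case is the same. By
\eqref{one}, it changes $\bar\beta\tilde\bw$ by $-\gamma\bx_+$, where
$\gamma\asymp\xi K^{i+1}$ is positive. The old value of $\bar\beta\tilde\bw$
and the contribution of the trigger are both $\mathcal O(\xi K^i)=o(\gamma)$.
Since $\langle-\gamma\bx_+,\bx_-\rangle=\gamma/3$, the amplifier $\bx_-$
becomes active with output $\asymp\xi K^{i+1}$. This proves the claim.

\medskip\noindent\textbf{Step 4: conclusion.}
Let $T=\tau+H+1$. By \eqref{time} and \eqref{psi},
\[
u(\Theta(0))+\CL^*(T)\lesssim U^{1+L\epsilon}=o(V).
\]
At time $T$, the loss $\ell_*$ of the active amplifier satisfies
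\[
\ell_*\asymp(\xi K^{H+1})^2
\gtrsim U^{L+1+\frac\zeta2-2(H+1)(L^2+L)\epsilon},
\]
and all other atoms have loss $\mathcal O(1)$. Decrease $c$ so that
$c\le\zeta/4$. Since $J$ is large,
$V^{L+1+c}\le V^{L+1+\zeta/4}=o(\ell_*)$. Finally $\cL_n\le\ell_*$, and the
conditions on the frequencies give
\[
\Egen(\Theta(T))
=\sum_{\text{atoms }z}\Big(\frac1N-\pi_z\Big)\ell_z
\ge\frac{\ell_*-\mathcal O(1)}{\sqrt n}\ge\frac{\ell_*}{2\sqrt n},
\]
where $\ell_z$ is the loss at the atom $z$. This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

With probability $k/n$ let $(\bx,y)=(\be_j,1)$, where $j$ is uniform in $[d]$.
Otherwise let $(\bx,y)=(\mathbf0,0)$. We let $d\to\infty$ with everything else
fixed.

\medskip\noindent\textbf{The event.}
With probability $1-o(1)$, the nonzero training inputs are distinct,
$\|\bw(0)\|\le2\kappa$, and $\max_j|w_j(0)|\le d^{-1/4}$. Let $N$ count the
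nonzero training inputs, and let $N'$ count those that are initially active. Up
to $o(1)$ in total variation, they are binomial with means $k$ and $k/2$.

A binomial variable with integer mean has that mean as its median, so
$\mathbb P(N\le k)\ge\frac12$. Chebyshev's inequality gives
$\mathbb P(N'<k/4)\le8/k+o(1)\le\frac18$. Also
$\mathbb P(b_l(0)\in[\kappa/2,\kappa])>\frac17$ for each $l$. For large $d$,
all the properties above, together with $k/4\le N'\le N\le k$ and
$b_l(0)\in[\kappa/2,\kappa]$ for all $l$, hold with probability at least
$7^{-L}/4$. On this event $u(\Theta(0))\le4\kappa^2$.

\medskip\noindent\textbf{The limiting dynamics.}
Only the $N'$ active coordinates of $\bw$ move. First start them at $0$ and
treat them as active. They then keep a common value $w$. With $f=\beta w$,
\eqref{one} becomes
\[
\Delta w=\frac{\eta_t\beta(1-f)}n,\qquad
\Delta b_l=\frac{\eta_th_t}{b_l},\qquad h_t=\frac{N'}nf(1-f).
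\]
Put $z=\sqrt{N'}\,w$ and
$G_t=\sum_{s<t}2\eta_sh_s=\sum_{s<t}2z\,\Delta z$. Let $T$ be the first time
$G_t\ge D$.

We show by induction that $0\le f\le\frac12$ for $t\le T$. Assume this at all
times before $t$. At those times $0\le h_s\le\frac14$, and $w$ and the $b_l$ do
not decrease. Each increment of $G$ is at most $\kappa^2/2\le D/2$, so
$G_t\le\frac32D$. Moreover
\[
\Delta(b_l^2)=2\eta_sh_s\Big(1+\frac{\eta_sh_s}{2b_l^2}\Big),\qquad
\frac{\eta_sh_s}{2b_l^2}\le\frac12 .
\]
Hence $G_t\le b_l(t)^2\le\kappa^2+\frac32G_t\le4D$. The hypothesis on $k$ gives
\[
\Delta z\le\frac{D(4D)^{L/2}}{\sqrt k}\le\frac{\sqrt D}8
\]
at each earlier step. Since $z^2=G_t+\sum_{s<t}(\Delta z)^2$, we obtain
\[
G_t\le z^2\le\tfrac32D+\tfrac18z\sqrt D,
\]
and so $z\le2\sqrt D$. Therefore
$f=\beta z/\sqrt{N'}\le4(4D)^{L/2}\sqrt{D/k}\le\frac12$, which completes the
induction.

Before time $T$ we have $\Delta w\ge\eta_t(\kappa/2)^L/(2n)$. Since $z$ is
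bounded and $\sum_t\eta_t=\infty$, the time $T$ is bounded uniformly on our
event. By \eqref{psih}, $\CL^*(T)\le\frac32G_T\le\frac94D$.

At time $T$ we have $z\ge\sqrt D$ and $\beta\ge D^{L/2}$. So
$N'f=\sqrt{N'}\beta z\ge\frac12\sqrt{kD^{L+1}}$, and
\[
\cL_n(\Theta(T))=\frac{N-N'f(2-f)}{2n}
\le\frac k{2n}-\frac38\cdot\frac{\sqrt{kD^{L+1}}}n .
\]

\medskip\noindent\textbf{The true dynamics.}
The active coordinates start in $(0,d^{-1/4}]$, and the update is polynomial
while they remain positive. In the limiting dynamics they are bounded away from
zero after the first step. Since $T$ is bounded, the true values of these
coordinates, of the $b_l$, of $\cL_n$ and of $\CL^*$ differ from the limiting
ones by $o(1)$ up to time $T$, uniformly on our event.

All but at most $k$ of the $d$ basis vectors have output $o(1)$, and the
remaining outputs are bounded. Hence $\cL_\mu(\Theta(T))=k/(2n)+o(1)$. Since
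$\frac94<3$ and $\frac38>\frac14$, the theorem follows for large $d$.\qed

\section{Extension to the Cross-Entropy Loss}\label{app:ce}

Let $y\in\{\pm1\}$ and $\ell(f,y)=\log(1+e^{-yf})$. Let
$\mathsf H(x)=-x\log x-(1-x)\log(1-x)$ be the binary entropy. Redefine the
summand of the cumulative loss as
\[
\psi_t=\Psi(\cL_t),\qquad
\Psi(s)=\mathsf H\big(\min\{1-e^{-s},\tfrac12\}\big)-s .
\]
As in the quadratic case, it vanishes at zero loss and at the loss of the zero
predictor, which is now $\log2$.

\begin{theorem}
With this definition, Theorems~\ref{thm:gf} and~\ref{thm:sgd} hold for the
cross-entropy loss. In addition, with probability at least $1-\delta$, every
iterate covered by those theorems with level $V$ and
$\gamma:=\log\frac1{2n\cL_n(\Theta(T))}>0$ satisfies
\[
\mathbb P_\mu\big(yf(\bx;\Theta(T))\le0\big)\lesssim
\Big(1+\frac{(L+1)V^{L+1}}{m^{2p}\gamma^2}\Big)\frac{\log^3n}n
+\frac{\log(1/\delta)}n .
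\]
\end{theorem}

\begin{proof}
\emph{The trajectory.} The analysis used the loss only through \eqref{hpsi},
\eqref{key} and $\ell'^2\le2\ell$. Put $z=yf$ and
$\pi=1/(1+e^z)=1-e^{-\ell}$. Then $|\ell'|=\pi$ and
\[
-\ell'f=\pi z=\mathsf H(\pi)-\ell\le\Psi(\ell).
\]
The map $s\mapsto1-e^{-s}$ is concave, and
$x\mapsto\mathsf H(\min\{x,\frac12\})$ is concave and nondecreasing. So $\Psi$
is concave, and Jensen's inequality gives $h_t\le\psi_t$.

Next, $\pi^2+2\pi z\le1$. This is clear for $z\le0$, and for $z>0$ the left
side is at most $\frac14+\frac2e<1$. Averaging gives \eqref{key}. Finally
$\ell'^2\le\pi\le\ell$.

\emph{Uniform convergence.} In the proof of Proposition~\ref{prop:unif}, modify
the loss only for $z<-M_j$. Let its derivative go linearly to zero over
$[-M_j-1,-M_j]$ and vanish below that interval. The resulting loss is
nonnegative and $1$-Lipschitz, has a $1$-Lipschitz derivative, and is at most
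$M_j+2\le3M_j^2$. The rest of the proof is unchanged.

\emph{Classification error.} Let $\phi(z)$ equal $1$ for $z\le0$, equal
$1-3z^2+2z^3$ on $[0,1]$, and equal $0$ for $z\ge1$. Its derivative is
$6$-Lipschitz. Apply Lemma~\ref{lem:known}(ii) to the loss $\phi(yf)$ and each
class $\cF_{\Pi_j}$, with the same $\Pi_j$ and $\delta_j$ as before.

The function $f/\gamma$ belongs to $\cF_{\Pi/\gamma}$. A training point with
$yf<\gamma$ has cross-entropy loss at least $e^{-\gamma}/2$. So the empirical
$\phi$-risk of $f/\gamma$ is at most $2e^\gamma\cL_n=1/n$. Its population
$\phi$-risk bounds the classification error. Take the least $j$ with
$\Pi_j\ge\Pi/\gamma$. Then $4^j\lesssim1+(L+1)\Pi^2/\gamma^2$ and
$\log(1/\delta_j)\lesssim4^j+\log(1/\delta)$, and the claim follows.
\end{proof}

\end{document}
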